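# A Universal Law and a Sharp Threshold for the Recovery of Unambiguous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazooji and Shomorony decide whether a $K$-clustering is unambiguous by comparing relative separabilities, and recover it with an algorithm called Minimal Seed Expansion (MSE). We determine what these quantities reveal about the distribution behind the data when the number of neighbors $N_p$ is a large constant or grows slowly. In this regime, pure noise has separabilities that diverge with the sample size. We show that true clusters are inflated by the same explicit factor, and that they stand out when their peak-to-valley ratio exceeds a constant $\kappa_d\in(1,4/e]$ depending only on the dimension. The largest remaining separabilities follow a Poisson law that does not depend on the density. This gives a closed-form $p$-value for a $K$-clustering, as well as a sharp threshold and an error exponent for MSE. With a minimum seed size of a constant multiple of $N_p$, the threshold disappears. MSE then recovers the cluster cores of every unambiguous density in our class with a number of neighbors that is independent of the sample size.

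## I. Introduction

A dense group of points may reflect the source of the data, or it may be an accident of sampling. Mazooji and Shomorony [1] measure how distinct such a group is by a ratio: the radius at which it joins other points, divided by the radius at which it forms. They prove that MSE recovers a weakly separable clustering whenever the ratios between clusters exceed those within clusters. This guarantee concerns one fixed dataset. It leaves open whether the recovered clusters belong to the underlying distribution, and how large a gap between ratios should be believed.

These questions are hard when $N_p$ is small, as it is in practice. Among $n$ random points, some $N_p$ will lie extremely close together. Such a clump has a ratio that grows like a power of $n$, and MSE examines these clumps first.

We answer both questions for overlapping clusters of arbitrary shape in every dimension $d\ge2$. We obtain

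- the limits of the largest separabilities, with a phase transition at a constant $\kappa_d$
- a distribution-free law for spurious clusters, and a closed-form $p$-value
- a sharp threshold and an error exponent for MSE with no minimum seed size
- recovery with no threshold when seeds must be somewhat larger than $N_p$.

The mechanism is as follows. Every true cluster contains accidental clumps of its own, so signal and noise are inflated alike. Noise has one further advantage, since a clump can be surrounded by a slightly depleted region. The constant $\kappa_d$ is the exact value of this advantage.

Sections II and III cover earlier work and notation. Section IV states the results, and Section V proves them. The appendix studies $\kappa_d$.

## II. Related Work

The dendrogram in [1] is that of HDBSCAN and robust single linkage. Existing guarantees for recovering the cluster tree from such structures, and for removing false clusters, require $N_p$ to be at least of order $\log n$ [2], [3]. This makes the density estimate uniformly accurate. In our regime, the estimate is wrong by a diverging factor at the very points MSE uses. Hartigan [4] and Penrose [5] used percolation to show that the single linkage tree contains large pieces of the true clusters. We borrow their viewpoint, but our problem is to select these pieces by their ratios.

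Ranking clusters by lifetime is the idea behind persistence-based clustering [6], and multiplicative seeds appear in Quickshift++ [7]. The work closest to our limit law is that of Bobrowski and Skraba. They proposed death-to-birth ratios for significance testing and clustering [8], and proved that the empirical distribution of these ratios in geometric complexes has a universal limit [9]. That limit describes a typical feature rather than the largest ones. For cycles, the order of the largest ratio was found in [10], and Poisson limits for extreme lifetimes in homogeneous samples were found in [11]. We know of no earlier limit law or threshold for the largest ratios in the HDBSCAN dendrogram.

Our transition resembles the one for spiked covariance matrices [12]. Identifying a critical constant through the cheapest isolating configuration on a fine grid is an idea from [13].

## III. Preliminaries

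We follow the notation of [1], and write $k=N_p$. The sparsity $\epsilon(x)$ of $x\in X$ is the distance to its $(k-1)$th nearest neighbor. The $\epsilon$-distance $\epsilon(x,y)$ is the least $r$ for which $x$ and $y$ are joined by a chain of points of sparsity at most $r$, with steps of length at most $r$.

The cluster of radius $r$ at $x$ is $c^*(x,r)=\{y:\epsilon(x,y)\le r\}$. Non-empty sets of this form are called maximal clusters. If two of them meet, the one with the smaller radius lies inside the other. The relative separability of $x$ to $y$ is $A(x,y)=\epsilon(x,y)/\epsilon(x)$. We call a point *older* than another if its sparsity is smaller, and break ties lexicographically.

MSE has a minimum seed size $M$. For a given $A\ge1$, it scans the points from oldest to youngest. It accepts $c^*(x,A\epsilon(x))$ as a *seed* with *center* $x$ if this set has at least $M$ points and meets no earlier seed. MSE uses the least $A$ that gives exactly $K$ seeds. It then repeatedly adds an unclustered point to a cluster, choosing the pair at the least $\epsilon$-distance. As in Theorem 1 of [1], clusters are computed in the full dataset and the parameter $D$ of that paper is infinite.

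Let $d\ge2$, and let $f$ be a positive $C^1$ density on $\mathbb R^d$ with finitely many local maxima, such that
$$|\nabla\log f(x)|\le C(1+|x|),\qquad f(x)\le Ce^{-|x|/C}.$$
Any Gaussian mixture with finitely many local maxima qualifies. The dataset $X$ consists of a Poisson$(n)$ number of independent draws from $f$.

Throughout, $n\to\infty$ and
$$k_0\le k=o(\log n/\log\log n).$$
In particular, $k$ may be constant. The positive constants $k_0,c,C$ may depend on $f$ and on the fixed parameters of a statement, but never on $k$ or $n$. Let $\omega_d$ be the volume of the unit ball, and let $\nu$ be Lebesgue measure divided by $\omega_d$. The inflation factor is
$$\beta=k\left(\frac{n}{(k-1)!}\right)^{1/(k-1)}.$$
In our range, $\beta$ exceeds every power of $\log n$, and $(\log n)^{Ck}=n^{o(1)}$.

## IV. Results

### A. Separability Values

**Definition 1.** Let $A_1=\infty$. For $j\ge2$, the $j$th separability value of $X$ is
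$$A_j=\max_{Z\subset X,\ |Z|=j}\ \ \min_{x\ne y\in Z}A(x,y).$$

**Lemma 1.** *Fix $A\ge1$.*

*(a) Distinct centers satisfy $A(x,y)>A$.*

*(b) If $c^*(x,A\epsilon(x))$ has at least $M$ points, it contains a seed whose center is at least as old as $x$.*

*(c) If $M=1$, then $x$ is a center if and only if it is the oldest point of $c^*(x,A\epsilon(x))$. The number of seeds is $\#\{j:A_j>A\}$.*

*Proof:* Part (a) holds because seeds are disjoint. In (b), the cluster is either accepted or meets an earlier seed. That seed has no larger a radius, so it lies inside the cluster.

The first claim in (c) follows from this nesting, and from (b) applied to any older point of the cluster. For the second, suppose that $A(x,y)>A$ for all $x\ne y\in Z$. The clusters $c^*(x,A\epsilon(x))$, $x\in Z$, are then disjoint, and each contains a seed. The reverse inequality is (a). ∎

Thus, for $M=1$, MSE can find $K$ seeds exactly when $A_K>A_{K+1}$. We next define the corresponding values of the density. Let $\lambda(x,y)$ be the supremum, over paths from $x$ to $y$, of the minimum of $f$ on the path.

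**Definition 2.** Let $\rho_1=\infty$, and for $j\ge2$ let
$$\rho_j=\sup_{Z\subset\mathbb R^d,\ |Z|=j}\ \ \min_{x\ne y\in Z}\frac{f(x)}{\lambda(x,y)}.$$
We call $f$ *$K$-unambiguous* if $\rho_K>\rho_{K+1}$.

For a bimodal density, $\rho_2$ is the height of the lower peak divided by the height of the pass.

A set $Z$ achieves a value of at least $\rho>1$ exactly when the components of $\{f>f(x)/\rho\}$ containing the points $x\in Z$ are disjoint. Moving each $x$ to a highest point of its component preserves this. Hence $\rho_j=1$ when $j$ exceeds the number of local maxima. If $j\ge 2$ and $\rho_j>1$, the supremum is attained by local maxima $m_1,\dots,m_j$, each highest in its component of $\{f>f(m_i)/\rho_j\}$. We call these disjoint components the *$j$-hills*. The only $1$-hill is $\mathbb R^d$, with $m_1$ a global maximum.

### B. The Limit Law

The next definition describes the ways to cut a clump at the origin off from a background of intensity $s$.

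**Definition 3.** A *moat* is a compact set $W\ni0$, together with a bounded measurable $g\ge0$, such that almost every $y$ with $0<\operatorname{dist}(y,W)\le1$ and $g(y)>0$ satisfies
$$|y|>1\qquad\text{and}\qquad\int_{B(y,1)}g\,d\nu\le1.$$
Its cost is $\int_{W+B(0,2)}\big(g\log(g/s)-g+s\big)\,d\nu$. Let $I(s)$ be the infimum of the cost over all moats, and let
$$\kappa_d=\sup_{s\ge1}s\,e^{-I(s)}.$$

**Lemma 2.** *Let $h(V)=(1+1/V)^{V+1}/e$. Then*
$$1<h(3^d)\le\kappa_d\le\min\{4/e,\ \exp(1.3\cdot0.8^{d/2})\}.$$

The proof is in the appendix. For example, $1.05<\kappa_2<1.48$.

**Theorem 1.** *(a) For every $j\ge2$ and $\theta>1$, with probability at least $1-e^{-ck}-o(1)$,*
$$\theta^{-1}\le\frac{A_j^d}{\beta\max\{\rho_j,\kappa_d\}}\le\theta .$$

*(b) There is a number $\gamma=\gamma(n,k,d)$, not depending on $f$, with the following property. Suppose that $\rho_J>\kappa_d>\rho_{J+1}$, and let*
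$$\xi_i=\big(\beta\gamma/A_{J+i}^d\big)^{k-1}.$$
*Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process on $[0,\infty)$. For every $m$ and every Borel set $E\subset\mathbb R^m$ whose boundary has measure zero,*
$$\big|P((\xi_1,\dots,\xi_m)\in E)-P((\tau_1,\dots,\tau_m)\in E)\big|\le e^{-ck}+o(1).$$

Both $\beta$ and $\gamma$ cancel from ratios. The margin of a $K$-clustering can therefore be turned into the statistic
$$p_K=\left(\frac{A_{K+1}}{A_K}\right)^{d(N_p-1)}.$$

**Corollary 1.** *If $\rho_J>\kappa_d>\rho_{J+1}$ and $K>J$, then for every $\alpha\in(0,1)$,*
$$|P(p_K\le\alpha)-\alpha^{K-J}|\le e^{-ck}+o(1).$$
*If instead $K\ge2$ and $\rho_K>\max\{\rho_{K+1},\kappa_d\}$, then $p_K\le e^{-ck}$ with probability at least $1-e^{-ck}-o(1)$.*

*Proof:* In the first case, $p_K=\xi_i/\xi_{i+1}$ with $i=K-J$, and $P(\tau_i/\tau_{i+1}\le\alpha)=\alpha^i$. The second case follows from Theorem 1(a). ∎

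So $p_K$ is a $p$-value, up to the stated error, for the hypothesis that $f$ has fewer than $K$ modes. The only case not covered is that some $\rho_j$ equals $\kappa_d$.

### C. Recovery

Let $f$ be $K$-unambiguous, with $K\ge2$, and fix $m_1,\dots,m_K$ attaining $\rho_K$. Let $\lambda_i=\max_{j\ne i}\lambda(m_i,m_j)$. The *core* $Q_i$ is the component of $\{f>\lambda_i\}$ that contains $m_i$. The cores are disjoint, and each may contain several modes. We may take $m_i$ to be a highest point of $Q_i$, since this changes no $\lambda(m_i,m_j)$. Fix a tolerance $0<\eta<\min_i\int_{Q_i}f$.

**Definition 4.** MSE *recovers the cores* if it finds $K$ seeds, and each $Q_i$ contains a maximal cluster $\Gamma_i$ that includes a seed and all but $\eta n$ points of $X\cap Q_i$. We write $P_e$ for the probability that this fails.

This adapts the notion of extendable seeds in [1] to overlapping clusters. It forces the expansion step to give all of $\Gamma_i$ to its seed, however ties are broken. Indeed, the first point of $\Gamma_i$ assigned elsewhere would be strictly closer in $\epsilon$-distance to that seed.

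**Theorem 2.** *Let $M=1$.*

*(a) If $\rho_K<\kappa_d$, then $P_e\ge1-e^{-ck}-o(1)$.*

*(b) If $\rho_K>\kappa_d$, then for every $\theta>1$,*
$$\left(\frac{\kappa_d}{\theta\rho_K}\right)^{k}-o(1)\le P_e\le\left(\frac{\theta\max\{\kappa_d,\rho_{K+1}\}}{\rho_K}\right)^{k}+o(1).$$

Suppose that $f$ has exactly $K$ modes and $\rho_K>\kappa_d$. Letting first $n$ and then $k$ grow, the error exponent per neighbor is exactly $\log(\rho_K/\kappa_d)$.

**Theorem 3.** *For every $\theta>1$ there is a $C_0$ such that, if $C_0k\le M=o(n)$, then*
$$P_e\le\left(\frac{\theta\rho_{K+1}}{\rho_K}\right)^k+o(1).$$

Hence, for every $K$-unambiguous $f$ and every target error probability, one fixed pair $(N_p,M)$ works for all large $n$.

## V. Proofs of Theorems 1–3

We fix $\theta\in(1,3/2]$, as close to $1$ as needed. It suffices to prove the theorems with $\theta$ replaced by a fixed power of $\theta$.

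### A. Local Quantities

Let $v(r)=n\omega_dr^d/k$, and define $r_x$ by $f(x)v(r_x)=1$. The *bulk* is the set where $r_x\le\log^{-20d}n$. Let $L=\log^2n$. For a bulk point $x\in X$, define the escape radius
$$e(x)=\min\Big\{r_x\log n,\ \min_{y\in X:\,|y-x|>Lr_x}\epsilon(x,y)\Big\},$$
and set
$$U(x)=(\epsilon(x)/r_x)^d,\qquad T(x)=\frac1{\beta U(x)},\qquad S(x)=(e(x)/r_x)^d.$$
Here $T$ measures how tight the clump at $x$ is, and $S$ measures how late it escapes. We have
$$A(x,y)^d=\beta\,T(x)f(x)\,v(\epsilon(x,y)).\tag{1}$$
We always write $A^d=\beta a$. A bulk point is *$a$-trapped* if $T(x)S(x)>a$. This is equivalent to $A\epsilon(x)<e(x)$, and it implies that $c^*(x,A\epsilon(x))\subset B(x,Lr_x)$.

Wherever $f(x)\ge1/n$ we have $|x|\le C\log n$. Within distance $\log^{-10d}n$ of such a point, $f$ therefore changes by a factor $1+O(\log^{1-10d}n)$.

The *window* $B(x,2Lr_x)$ determines $e(x)$. Except with probability $O(n^{-10})$, it holds at most $C\log^{2d+1}n$ points. After rescaling by $r_x$, its likelihood ratio against a Poisson process of intensity $k\nu$ is then $1+o(1)$. Let $P^0$ be the law of that process with the origin added.

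Let $E$ be a property determined by the rescaled window, and let $B$ be a fixed ball or $\mathbb R^d$. The Mecke formula gives
$$\mathbb E\,\#\{\text{bulk points in }B\text{ with }E\}=(1+o(1))\,nP^0(E)\int_Bf+o(1).\tag{2}$$
Disjoint windows are independent. Hence, if this count has mean $\mu$, its variance is at most $C(\mu+1)\log^{2d+1}n$.

### B. Percolation Estimates

Given a radius $r$, tile space by *blocks* of side $2r$ and by *cells* of side $\delta r$, where $\delta=\delta(d,\theta)$ is small. Blocks are adjacent if their closures meet. A chain with steps of length at most $2r$ visits a connected set of blocks.

Let $N_0$ be the least number of whole cells in a ball of radius $r$. A block is *good* if every cell within distance $5\sqrt d\,r$ of it has at least $k/N_0$ points. A good block is non-empty, and all points in it and in adjacent blocks lie in one cluster of radius $r$.

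Where $fv(r)\ge s\ge\theta^{1/8}$, a cell has mean count at least $s(1-\sqrt d\,\delta)^dk/N_0$. By Chernoff's bound and the finite range of dependence, $j$ given blocks in such a region are all bad with probability at most $e^{-cksj}$. At most $C^j$ connected sets of $j$ blocks contain a given block.

We also use boundary connectivity [14]: if $G$ is a connected set of blocks and $F$ is a component of its complement, then the blocks of $F$ adjacent to $G$ form a connected set.

**Lemma 3.** *There are $b_0,c>0$, depending only on $d$ and $\theta$, such that the following holds. Take a Poisson process of intensity $k\nu$ outside $B(0,b_0)$, and any finite multiset inside that includes the origin. Let $s\ge\theta$ and $R\ge0$. The probability that, for some $r\in[s^{1/d},2s^{1/d}]$, the set $c^*(0,r)$ is finite and has diameter at least $Rs^{1/d}$ is at most $e^{-cks(1+R)}$.*

*Proof:* Use the blocks for radius $s^{1/d}$. For small $b_0$, the missing ball does not affect the estimate for bad blocks. If the cluster is empty, which is relevant only for $R=0$, then the block of the origin is bad.

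Otherwise, consider the blocks that the cluster occupies. Their exterior boundary is connected and consists of bad blocks. It has some size $j\ge c(1+R)$, and it lies within $j$ blocks of the origin because it surrounds it. Now sum $C^je^{-cksj}$ over $j$. ∎

**Lemma 4.** *The following hold with probability $1-o(1)$.*

*(a) If $x\in X$ is outside the bulk, then $A(x,y)^d<\beta$ for all $y$.*

*(b) For all bulk points $x,y\in X$,*
$$v(\epsilon(x,y))\le\max\left\{\frac{S(x)}{f(x)},\frac{S(y)}{f(y)},\frac{\theta}{\lambda(x,y)}\right\}.$$

*(c) At most $(e^{-ck}+o(1))n$ bulk points have $S>\theta$.*

*(d) Fix $\lambda>0$, a component $H$ of $\{f>\lambda\}$, and a closed ball $B\subset H$. Every cluster that meets $B$ and whose radius satisfies $v(r)\le1/(\theta\lambda)$ lies in $H$.*

*Proof:* (a) With high probability $X\subset B(0,C\log n)$, so all $\epsilon$-distances are $O(\log n)$. In this ball, the intensity $nf$ is at most a power of $\log n$ near every point outside the bulk. A first moment bound shows that all sample points outside the bulk are at distance at least $\log^{-C}n$ from their nearest neighbors. Their separabilities are thus bounded by a power of $\log n$.

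(b) Consider the $O(\log n)$ radii $r\le\log^{1-20d}n$ for which $v(r)\ge1/\max f$ is an integer power of $\theta^{1/4}$. A union bound over polynomially many blocks gives two facts for all these radii:

1. Every connected set of bad blocks, all of which meet $\{fv(r)\ge\theta^{1/4}\}$, has at most $\log n$ blocks.
2. No block that meets $\{fv(r)\ge\log n\}$ is bad.

By the second fact, $S\le C\log n$ in the bulk. So the cap $r_x\log n$ in the definition of $e(x)$ is never attained.

Define $r'$ so that $v(r')$ equals the claimed bound. Low superlevel sets of $f$ are connected, since each component contains one of the finitely many local maxima. Hence $r'\le\log^{1-20d}n$. Round $r'$ down to a radius $r$ on our list, so that $r'\le2r$. Choose a path from $x$ to $y$ on which $fv(r)\ge\theta^{1/2}$. Then $fv(r)\ge\theta^{1/4}$ on the tube of radius $r\log^2n$ around it.

The cluster $c^*(x,r')$ reaches distance $r\log^{5/4}n$ from $x$. If $f(x)v(r)\le2\log n$, this holds because $r'\ge e(x)$ and $r\le r_x\sqrt{2\log n}$. Otherwise it follows from the second fact. The same is true of $y$. Join two such chains, stopped on reaching that distance, to the path. This gives a connected sequence of blocks.

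Declare all blocks outside the tube good, and let $G$ be the infinite component of good blocks. Each component $F$ of its complement has a connected inner boundary of bad blocks. So $F$ has diameter at most $\log n$ blocks. The outer boundary of $F$ is also connected, and it lies in $G$.

Both chains therefore meet $G$, and the sequence between them can be rerouted around each $F$ without leaving the tube. The resulting path of good blocks shows that $\epsilon(x,y)\le r'$.

(c) This follows from Lemma 3, (2) and Chebyshev's inequality.

(d) It suffices to take $v(r)=1/(\theta\lambda)$. Then $fv(r)\le\theta^{-1/2}$ on a fixed neighborhood of $\partial H$. By the Mecke formula and Chernoff's bound, a block there contains a point of sparsity at most $r$ with probability at most $e^{-ck}$. A chain from $B$ that leaves $H$ visits a connected set of more than $\log n$ such blocks. The same union bound as before excludes this. ∎

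### C. Tight Clumps

Let $b=\beta^{-1/d}\log n$, which is smaller than every negative power of $\log n$. A bulk point is *tight* if $\epsilon(x)\le br_x$, that is, if $T(x)\ge\log^{-d}n$. Every $a$-trapped point with $a\ge1$ is tight. A *head* is a tight point with no older point within distance $6br_x$.

Let $q_k$ be the probability that the origin is oldest in the dataset formed by it and $k-1$ uniform points of the unit ball. Lebesgue measure on $k$-tuples modulo translation is invariant under relabeling. Also, if some point has sparsity at most $1$, then so does the oldest. Hence $q_k\ge1/k$.

Let $e_0$ be the escape radius of the origin when $k$ copies of it are added to a Poisson process of intensity $k\nu$, with $r_0=1$. The number $\gamma$ in Theorem 1 is defined by
$$\gamma^{k-1}=q_k\,\mathbb E\,e_0^{d(k-1)}.$$
Lemma 8 in the appendix shows that $\gamma$ is arbitrarily close to $\kappa_d$ when $k_0$ and $n$ are large.

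**Lemma 5.** *(a) For all $t>0$, $nP^0(T\ge t)\le t^{1-k}$. Uniformly over $t\ge\log^{-d}n$ and $a\ge1$,*
$$nP^0(\text{head},\,T\ge t)=(1+o(1))\,q_kt^{1-k},$$
$$nP^0(\text{head},\,TS>a)=(1+o(1))(\gamma/a)^{k-1}.$$

*(b) With probability $1-o(1)$, every head $x$ is the oldest point of $B(x,Lr_x)$.*

*(c) Take finitely many mutually exclusive properties of a head, each determined by its location and its window. The numbers of heads with these properties are within total variation $n^{-1+o(1)}$ of independent Poisson variables with the same means.*

*Proof:* (a) The event $T\ge t$ says that a ball of mean count $\mu=k/(\beta t)$ contains at least $k-1$ Poisson points. Its probability is at most $\mu^{k-1}/(k-1)!=t^{1-k}/n$, and is asymptotic to this when $\mu\to0$.

Let $t\ge\log^{-d}n$. Given the event, $B(0,7b)$ contains exactly $k-1$ Poisson points with probability $1-O(kb^d)=1-o(q_k)$. In that case the origin is a head with probability $q_k$. This proves the first formula.

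Now resample the process in $B(0,7b)$ and add $k$ copies of the origin. This gives a copy of $e_0$ that is independent of the original points in that ball. Those points determine whether the origin is a head and, if it is, the value of $T$.

Moving all points of the ball to the origin changes every $\epsilon$-distance by at most $14b$. Once the origin has multiplicity $k$, further copies have no effect. Hence $|e(0)-e_0|\le28b$ whenever the origin is tight. Conditioning on $e_0$, we see that $nP^0(\text{head},\,TS>a)$ lies between the two values
$$(1+o(1))\,q_ka^{1-k}\,\mathbb E\,(e_0\pm28b)_+^{d(k-1)}.$$
The $L^{d(k-1)}$ norm of $e_0$ is at least $1$ by Lemmas 2 and 8, and $kb\to0$. Minkowski's inequality gives the second formula.

(b) Consider pairs $x,y$, with $x$ in the bulk, such that $5br_x\le|x-y|\le10Lr_x$ and both sparsities are at most $2br_x$. Such a pair requires two disjoint balls to contain $k-1$ further points each. Each ball does so with probability at most $n^{-1+o(1)}$. By the Mecke formula, the mean number of pairs is at most
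$$n\cdot C\log^{2d+1}n\cdot n^{-2+o(1)}=n^{-1+o(1)}.\tag{3}$$
Any violation of (b) gives such a pair.

(c) Split the bulk into cubes so small that each holds at most one head. Use one indicator for each cube and property, and call two indicators neighbors if the corresponding windows can overlap. Each indicator is independent of its non-neighbors taken together.

By the Chen–Stein theorem [15, Thm. 2], the total variation distance is at most $4(\Sigma_1+\Sigma_2)$. Here $\Sigma_1$ sums products of means over neighboring pairs, and $\Sigma_2$ sums joint means over distinct neighboring pairs. Part (a) gives $\Sigma_1\le n^{-1+o(1)}$, and (3) bounds $\Sigma_2$. ∎

The next lemma shows that every mode contains suitable clumps.

**Lemma 6.** *Let $B$ be a closed ball around a local maximum $m$ on which $f(m)/\theta\le f\le f(m)$. With probability at least $1-\exp(-e^{ck})-o(1)$, for every $A\ge1$ there is a point $z\in X\cap B$ such that*
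$$e(z)\le A\epsilon(z),\qquad\theta^2\le f(m)\,v(A\epsilon(z))\le\theta^5\max\{1,a\},$$
*and such that $T(z)\ge\theta^{-3}$ if $a\ge1$.*

We call $z$ an *anchor* of $m$.

*Proof:* Consider the $O(\log n)$ values $u=\theta^j/\beta\le\theta^3$ with integer $j\ge2$. It suffices to find, for each $u$, a point of $B$ with
$$u\le U\le\theta u,\qquad S\le\max\{\theta,U\}.\tag{4}$$
For a given $A$, we then use the least $u$ with $A^du\ge\theta^2$.

Suppose first that $\theta^{j+1}\le\log^dn$. By (2) and Lemmas 3 and 5(a), the mean number of heads in $B$ satisfying (4) is at least $c\,\theta^{j(k-1)}/k$. By Lemma 5(c), the failure probabilities sum to at most $\exp(-e^{ck})+o(1)$.

For the remaining $u$, note that $kU$ has the Gamma$(k-1)$ law under $P^0$. Hence
$$nP^0(u\le U\le\theta u)\ge e^{-Ck}\theta^{j(k-1)}.$$
We claim that, given $\epsilon(0)$ in this range, the second condition in (4) has probability at least $e^{-Ck}$. If $\epsilon(0)\le b_0$, this is Lemma 3.

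Otherwise, use the cells for radius $\theta^{1/d}$. Require $k$ points in every cell that avoids $B(0,\epsilon(0))$ and lies within a large constant distance of the origin. This has probability at least $e^{-Ck}$. At radius $\max\{\epsilon(0),\theta^{1/d}\}$, the origin is then joined to all these cells through its $(k-1)$th neighbor.

If its cluster is finite, it is surrounded by a connected set of bad blocks too distant to be affected by the conditioning. As in Lemma 3, no such set exists with probability at least $1/2$. Both requirements are increasing events, so Harris's inequality proves the claim.

The mean number of points of $B$ satisfying (4) is thus at least $(c\log^dn)^{k-1}\ge\log^{10d}n$. By Chebyshev's inequality, each $u$ fails with probability $O(\log^{-2}n)$. ∎

### D. Counting Seeds

From now on we work on the events of Lemmas 4, 5(b) and 6, for the finitely many balls and components that we use.

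**Lemma 7.** *Let $a\ge1$, and suppose that all bulk points have $T\le t$, where $t$ is a constant.*

*(a) If $j\ge1$ and $a\ge\theta t\rho_{j+1}$, then for any $M$, at most $j$ centers are not $a$-trapped.*

*(b) If $M=1$, the $a$-trapped centers are exactly the $a$-trapped heads. Even without the bound on $T$, an $a$-trapped head is a center for every $A\le(\beta a)^{1/d}$.*

*Proof:* (a) Suppose there are $j+1$ such centers. By Lemmas 1(a) and 4(a), they lie in the bulk. Any two of them satisfy $\epsilon(x,y)>A\epsilon(x)\ge e(x)$, and likewise $\epsilon(x,y)>e(y)$. Lemma 4(b) then gives $v(\epsilon(x,y))\le\theta/\lambda(x,y)$. By (1),
$$f(x)/\lambda(x,y)>a/(\theta t)\ge\rho_{j+1}$$
for every ordered pair. This contradicts Definition 2.

(b) An $a$-trapped head is the oldest point of its cluster by Lemma 5(b), so it is a center. Conversely, an $a$-trapped center $x$ is tight, and $A\epsilon(x)\ge t^{-1/d}r_x>6br_x$. An older point within distance $6br_x$ would lie in its seed, contrary to Lemma 1(c). ∎

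*Proof of Theorem 1:* Take $M=1$. Let $N(a)=\#\{j:A_j^d>\beta a\}$ be the number of seeds, and let $N_h(a)$ be the number of $a$-trapped heads. By (2) and Lemmas 5 and 8, the following hold outside an event of probability $e^{-ck}+o(1)$:

- All bulk points have $T\le\theta$.
- $N_h(\theta\kappa_d)=0$.
- $N_h(\kappa_d/\theta)$ exceeds any prescribed constant.

(a) Lemma 7 gives $N(\theta^2\max\{\rho_j,\kappa_d\})\le j-1$ and $N(\kappa_d/\theta)\ge j$. Suppose that $\rho_j>1$, and let $1\le a\le\rho_j\theta^{-6}$. By Lemmas 6 and 4(d), the cluster $c^*(z,A\epsilon(z))$ of an anchor of $m_i$ lies in the $j$-hill of $m_i$. So each $j$-hill contains a seed, and $N(a)\ge j$. These three bounds prove (a).

(b) Choose $\theta$ so that $\theta^3\rho_{J+1}\le\kappa_d\le\rho_J\theta^{-7}$ and $\theta^4\le\kappa_d$. We claim that
$$N(a)=J+N_h(a)\qquad\text{for all }a\in[\kappa_d/\theta,\ \theta\kappa_d].\tag{5}$$
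The upper bound is Lemma 7. For the lower bound, each $J$-hill contains a center $y_i$ at least as old as the anchor of $m_i$, by Lemma 1(b). Since $m_i$ is highest in its hill, $T(y_i)\ge\theta^{-4}$. If $y_i$ were $a$-trapped, it would also have $S(y_i)>\kappa_d/\theta^2\ge\sqrt{\kappa_d}$.

Apply Lemma 3 with $\sqrt{\kappa_d}$ in place of $\theta$, together with Lemma 5(a). The mean number of bulk points with $T\ge\theta^{-4}$ and $S>\sqrt{\kappa_d}$ is at most $2\theta^{4k}e^{-c_dk}+o(1)$, where $c_d$ depends only on $d$. For $\theta$ close to $1$, this is at most $e^{-ck}+o(1)$, so we may assume that there are no such points. Then the $J$ centers $y_i$ are distinct from the trapped heads, which proves (5).

By (5), $A_{J+i}^d/\beta$ is the $i$th largest value of $TS$ among heads, for each $i\le m$. Now consider the values $(\gamma/TS)^{k-1}$ of the heads. By (2) and Lemma 5, their counts in fixed disjoint subintervals of $[0,\kappa_d^{(k-1)/2}]$ converge to independent Poisson variables whose means are the interval lengths. Finally, $\tau_m$ lies in this range except with probability $e^{-ck}$. The result follows by passing to subsequences on which $k$ is constant or tends to infinity. ∎

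*Proof of the upper bounds in Theorems 2 and 3:* Let
$$a^*=\rho_K\theta^{-6},\qquad t=\frac{a^*}{\theta\rho_{K+1}}.$$
Take $\theta$ so close to $1$ that $t>1$, and that each set $\{y\in Q_i:\lambda(m_i,y)<\theta^2\lambda_i\}$ has mass less than $\eta/2$. Define $r_i$ by $v(r_i)=1/(\theta\lambda_i)$.

By Lemma 4(b), all sample points with $S(y)\le\theta$ and $\lambda(m_i,y)\ge\theta^2\lambda_i$ lie in one cluster $\Gamma_i$ of radius $r_i$. By Lemma 4(c) and (d), $\Gamma_i$ lies in $Q_i$. With probability $1-o(1)$, it misses at most $\eta n$ points of $X\cap Q_i$.

Let $1\le A^d\le\beta a^*$, and let $z$ be an anchor of $m_i$, with ball $B$. By Lemma 4(b), $c^*(z,A\epsilon(z))$ contains all points of $X\cap B$ with $S\le\theta$. There are at least $cn\ge M$ of these. Its radius is at most $r_i$, because $f(m_i)\ge\rho_K\lambda_i$. So it lies in $\Gamma_i$, and $\Gamma_i$ contains a seed.

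It follows that MSE recovers the cores whenever $a=a^*$ gives at most $K$ seeds. Except with probability $2t^{1-k}+o(1)$, all bulk points have $T\le t$. By Lemma 7(a), it remains to exclude $a^*$-trapped centers.

If $M=1$, such a center is an $a^*$-trapped head. One exists with probability at most $2(\gamma/a^*)^{k-1}+o(1)$. This proves the upper bound in Theorem 2.

Now let $M\ge C_0k$, and let $s_j=\theta2^{dj}$. In units of $r_x$, the seed of a trapped center $x$ has radius $s^{1/d}$, where
$$s=a^*/T(x)\in[\theta,\log^dn].$$
If $s\in[s_j,s_{j+1})$, then $T(x)\ge1/s_{j+1}$, and $nP^0(T\ge1/s_{j+1})\le s_{j+1}^k$. Condition on this event, which depends only on $B(0,2b)$. We bound the probability of a finite seed of size at least $M$ in two ways.

First, Lemma 3 bounds it by $e^{-cks_j}$. Second, for any $R$, it is at most
$$e^{-ckR}+P\big(\mathrm{Poisson}(kR^ds_j)\ge M-k\big).$$
Here we use that the conditioned count in $B(0,Rs_j^{1/d})$ is dominated by $k$ plus an unconditioned count.

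Given any $C_1$, use the first bound for $j\ge j_0$ and the second for $j<j_0$. Choosing $j_0$, then $R$, then $C_0$ large makes the sum over $j$ at most $e^{-C_1k}$. By (2), this proves Theorem 3. ∎

*Proof of the lower bounds in Theorem 2:* Fix a ball at positive distance from all cores. Let $E_1$ be the event that it contains a $(\theta^2\rho_K)$-trapped head. Let $E_2$ be the event that all sample points in the cores have $T\le\theta$. These events are independent for large $n$, so Lemma 5 gives
$$P(E_1\cap E_2)\ge\big(1-2\theta^{1-k}\big)\Big(1-e^{-c(\gamma/(\theta^2\rho_K))^{k-1}}\Big)-o(1).$$
By Lemma 8, it suffices to show that recovery fails on $E_1\cap E_2$.

Suppose that it succeeds, with centers $x_i\in\Gamma_i$. Choose $i\ne j$ with $f(m_i)/\lambda(m_i,m_j)=\rho_K$. By Lemma 4(c), $\Gamma_i$ and $\Gamma_j$ contain points $y_i$ and $y_j$ with $S\le\theta$. Lemma 4(b) gives
$$v(\epsilon(y_i,y_j))\le\theta/\lambda(m_i,m_j).$$
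A maximal cluster containing both $y_i$ and $y_j$ contains both $\Gamma_i$ and $\Gamma_j$. So the same bound holds for $x_i$ and $x_j$. By (1) and $E_2$, $A(x_i,x_j)^d\le\beta\theta^2\rho_K$.

MSE must therefore have used some $a<\theta^2\rho_K$. By Lemma 7(b), the head in $E_1$ is then a center. But this head lies outside every core, which is a contradiction. ∎

## VI. Conclusion

Relative separability remains statistically meaningful with far fewer neighbors than uniform density estimation needs. After division by one explicit factor, its largest values estimate the peak-to-valley ratios that exceed $\kappa_d$, and the next values follow a universal law. This calibrates the comparison proposed in [1] and identifies when MSE finds the clusters of the source.

We have not computed $k_0$, so the theorems do not certify the value $N_p=3$ used in the experiments of [1]. The range in which $N_p$ is comparable to $\log n$ remains open, as does the exact value of $\kappa_d$.

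## Appendix

### A. Bounds on $\kappa_d$

*Proof of Lemma 2:* For $V>0$, the maximum of $s\,e^{-V(s-1-\log s)}$ over $s\ge1$ is $h(V)$, attained at $s=1+1/V$. The function $h$ is decreasing, with $h(1)=4/e$ and $0<\log h(V)\le1/(2V)$.

The pair $W=B(0,1)$, $g\equiv1$ is a moat of cost $3^d(s-1-\log s)$. This gives the lower bound.

For the upper bound, take any moat. The shell $\{0<\operatorname{dist}(\cdot,W)\le1\}$ contains two disjoint half-balls, placed at opposite extreme points of $W$. So its $\nu$-measure is at least $1$. If $g$ vanishes on a part of the shell of measure $1/e$, the cost is at least $s/e\ge\log s$. Such a moat contributes at most $1$ to the supremum.

Otherwise, the part $Y$ of the shell where $g>0$ has $\nu(Y)\ge1-1/e$. Let $y,y'$ be independent and uniform on $Y$, and let $\phi(x)=P(|x-y|\le1)$. Then $\int\phi\,d\nu=1$ and $\int\phi g\,d\nu\le1$. Define $V\ge1$ by
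$$1/V=\int\phi^2d\nu=\mathbb E\,\nu\big(B(y,1)\cap B(y',1)\big).$$
For every $w\ge0$,
$$g\log(g/s)-g+s\ge-w\phi g+s(1-e^{-w\phi}).$$
The function $u\mapsto(1-e^{-wu})/u$ is convex. Integrating, and applying Jensen's inequality under $\phi\,d\nu$, shows that the cost is at least $-w+sV(1-e^{-w/V})$. At $w=V\log s$ this equals $V(s-1-\log s)$. The moat therefore contributes at most $h(V)\le4/e$.

Finally, unit balls whose centers are more than $\sqrt{0.8}$ apart intersect inside a ball of radius $\sqrt{0.8}$. Also, $P(|y-y'|\le\sqrt{0.8})\le0.8^{d/2}/\nu(Y)$. Hence $1/V\le2.6\cdot0.8^{d/2}$, which gives the remaining bound. ∎

### B. Convergence to $\kappa_d$

**Lemma 8.** *For every $\theta>1$, we have $\kappa_d/\theta\le\gamma\le\theta\kappa_d$ when $k$ and $n$ are large enough.*

*Proof:* Let $S_0=e_0^d$. Since $1/k\le q_k\le1$, it suffices to estimate $\mathbb E S_0^{k-1}$. For a fixed $s\ge1$, rescale space so that the intensity is $ks\nu$. For large $n$, $S_0>s$ means that the cluster of the origin at radius $1$ does not escape.

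*Lower bound.* Fix a moat $(W,g)$ and $\sigma\in(0,1)$. Let $\tilde P$ be the law obtained by changing the intensity to $k(1-\sigma)g\nu$ on $W+B(0,2)$. Under $\tilde P$, the mean number of points of the shell with sparsity at most $1$ is at most
$$Ck\,P\big(\mathrm{Poisson}(k(1-\sigma))\ge k-1\big),$$
which tends to zero with $k$. When there are no such points, the cluster stays in $W$. Hence $\tilde P(S_0>s)\to1$.

For any event $E$,
$$\log P(E)\ge-\frac{D(\tilde P\|P)+\log2}{\tilde P(E)}.$$
Here $D(\tilde P\|P)$ is $k$ times the cost of $(W,(1-\sigma)g)$. Letting $\sigma\to0$ and optimizing over moats gives $P(S_0>s)\ge e^{-kI(s)-o(k)}$. Optimizing over $s$, we get $\mathbb E S_0^{k-1}\ge\kappa_d^ke^{-o(k)}$.

*Upper bound.* We claim that for fixed $s\ge1$,
$$P(S_0>\theta s)\le e^{-kI(s)+o(k)}.\tag{6}$$
Write $\theta^{1/d}=1+\sigma$. On the event in (6), the cluster of the origin at radius $1+\sigma$ is finite. By Lemma 3, for a large constant $R$, we may assume that it lies in $B(0,R)$, at a cost of $e^{-kI(s)}$ in probability.

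Tile a cube containing $B(0,R+\sigma+2)$ by cells of diameter at most $\sigma/2$. On each cell, let $g$ be its number of Poisson points divided by $k\nu(\text{cell})$. Let $W$ be the union of the closed cells that meet the cluster.

Suppose that $y$ is interior to a cell, with $0<\operatorname{dist}(y,W)\le1$ and $g(y)>0$. Its cell contains a point $y'$ that is outside the cluster but within distance $1+\sigma$ of it. So $B(y',1+\sigma)$ contains fewer than $k$ points, and in particular it misses the origin. This ball contains every cell that meets $B(y,1)$. Thus $(W,g)$ is a moat, and its cost is at least $I(s)$.

We now use the inequality
$$P(\mathrm{Poisson}(\mu)=j)\le e^{-(j\log(j/\mu)-j+\mu)}.$$
It shows that each vector of cell counts arising in this way has probability at most $e^{-kI(s)}$. There are only $k^{O(1)}$ vectors with total at most $k^2$, and larger totals are superexponentially unlikely. This proves (6).

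Finally,
$$\mathbb E S_0^{k-1}\le\theta^{k}+\sum_{i\ge1}\theta^{(i+1)k}P(S_0>\theta^i).$$
By Lemma 3, $P(S_0>\theta^i)\le e^{-ck\theta^i}$, so the terms beyond some fixed index sum to at most $1$. By (6), each remaining term is at most $(\theta^2\kappa_d)^ke^{o(k)}$. Since $\theta>1$ was arbitrary, the lemma follows. ∎
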